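# Long-Run Private Re-clustering Is Hashing: Tight Bounds for Cluster Assignment under Data Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (CFL) groups clients with similar representations and must regroup them as their data drifts. Every regrouping can leak information about the same clients. We determine what this costs when the cluster assignments of $N$ clients over $T$ rounds must satisfy client-level joint $(\varepsilon,\delta)$-differential privacy, with $\varepsilon\le1$ and $\delta\ll N^{-2}$. In each round, all but a small constant fraction of the clients are assumed to lie in $K$ clusters of known diameter $\Delta$.

First, over long horizons a coordinator is no better than a hash function. In every fixed finite metric space, if $1\ll N\ll\sqrt T/\varepsilon$, any private scheme is matched, up to one cluster and a vanishing error, by a rule that labels each client from its own representation and a public seed.

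Second, we find the exact price for label histograms ($\ell_1$) and embeddings ($\ell_2$), for $T\ge K$ and dimension $\Omega(\log^2K)$. Once $N/K$ exceeds $\sqrt T/\varepsilon$ by logarithmic factors, $K$ clusters of diameter $O(\Delta)$ can cover 99% of the clients on average. When $N/K$ lies between a large constant and a small multiple of $\sqrt T/\varepsilon$, the best diameter is $\Theta(\Delta\log K)$ in $\ell_1$ and $\Theta(\Delta\sqrt{\log K})$ in $\ell_2$. These diameters are achievable forever with no privacy loss.

Third, for three clusters in any finite-dimensional normed space, the best long-run factor is, up to universal constants, the distortion of embedding that space linearly into $\ell_{3/4}$.

## 1 Introduction

Federated Learning trains models on data that stays with the clients. When clients differ, CFL trains one model for each group of similar clients [14, 17]. Similarity is measured on a client representation, such as a label histogram, an input embedding or a gradient. Because representations drift, groups become stale. The Fielding system of Li et al. [21] responds by reassigning drifted clients and, when necessary, re-clustering everyone.

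Li et al. leave privacy open. They observe that representations are sensitive, and that private clustering methods are difficult to use when clustering is repeated. The obstacle is composition. A fixed budget spread over $T$ re-clusterings multiplies the noise by about $\sqrt T$, so a system that keeps running a standard private clustering algorithm eventually outputs noise.

It is not clear that this obstacle is real. Known lower bounds for private clustering concern published centers, and a CFL coordinator need not publish any. It only has to tell each client which group to join. It may see all representations, keep secret state, and give the groups meaningless names. On perfectly separated clusters, a random naming of the true groups reveals nothing about one client to the others. This raises the question we study: **how well can a coordinator keep re-clustering the same clients on a fixed privacy budget?**

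In this work, we answer it for schemes that tolerate a small fraction of outlying clients. For a fixed finite representation space and a large population, a coordinator that runs for $T\gg\varepsilon^2N^2$ rounds can be replaced by a random partition of the space, chosen before any data is seen (Theorem 3). Long-run privacy is therefore a geometric property of the representation.

For $\ell_1$ and $\ell_2$ we work out this geometry (Theorems 1, 2 and 4). The table gives the best factor $\alpha$ by which $K$ private clusters are wider than $K$ true clusters, under the conditions of Corollary 5.

| Clients per cluster | $\ell_1$ | $\ell_2$ |
|---|---|---|
| $N/K\ge C\log K\sqrt{T\log(1/\delta)}/\varepsilon$ | $\Theta(1)$ | $\Theta(1)$ |
| $C\le N/K\le c\sqrt T/\varepsilon$ | $\Theta(\log K)$ | $\Theta(\sqrt{\log K})$ |

Quality drops once, at about $\sqrt T/\varepsilon$ clients per cluster, and then stays the same however large $T$ becomes. We also determine how much additional clusters help, characterize the long-run factor for three clusters in every finite-dimensional norm (Corollary 6), and show that slow drift only rescales $T$ (Corollary 7).

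The two algorithms are assembled from known tools. The main contributions are the reduction from privacy to hashing and the matching lower bounds.

## 2 Private re-clustering

### 2.1 Motivation and design choices

*Protecting one report is not enough.* A client's representations at different times may reveal the same fact about it. On the other hand, its own assignment has to depend on its own data.

**Design choice: protect the whole trajectory from all other clients.** We use joint differential privacy [20] at the level of clients. This notion also lets the coordinator send each client a secret message, so our lower bounds cover more than schemes that publish centers.

*Some clients fit no cluster.* Deployments contain unusual clients and clients that misreport their representations [21].

**Design choice: allow a few outliers in both the input and the output.** We also prove a lower bound for inputs with no outliers.

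### 2.2 Model overview

There are $N$ clients and $T$ rounds. In round $t$, client $i$ has a representation $x_i^t$ in a metric space $X$. A *scheme* is a randomized map that gives every client a label in every round. Clients with equal labels form a cluster. Our schemes are online, while our lower bounds allow the scheme to see all rounds in advance.

A scheme is *$(\varepsilon,\delta)$-private* if, for every client $i$, every two inputs that differ only in $(x_i^1,\dots,x_i^T)$, and every event $E$ determined by the labels of the other clients in all rounds, the two probabilities of $E$ satisfy
$$\Pr[E]\le e^\varepsilon\,{\Pr}'[E]+\delta .$$

Privacy is required on all inputs. Accuracy is required only under the following assumption, which for $\gamma=0$ is the clustering assumption of [21].

**Assumption 1 (Clustering).** In every round, all but at most $\gamma N$ clients can be partitioned into at most $K$ groups of diameter at most $\Delta$.

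The groups and their members may change arbitrarily between rounds. The scheme knows $K$ and $\Delta$.

Fix $K'\ge K\ge2$ and $\alpha\ge1$. The *error* of a round is the smallest fraction of clients whose removal leaves at most $K'$ clusters, each of diameter at most $\alpha\Delta$. A scheme is *$(K',\alpha,\beta)$-accurate* if, on every fixed input satisfying Assumption 1, its expected error averaged over the rounds is at most $\beta$.

A *hashing rule* draws a random function $h$ on $X$, independently of the input, and gives client $i$ the label $h(x_i^t)$. Every hashing rule is $(0,0)$-private for every $T$.

We write $\ell_p^d$ for $\mathbb R^d$ with distance $\|x-y\|_p$. We allow $1/2\le p\le2$; the definitions above still make sense when $p<1$. The letters $c,C$ denote positive universal constants, and $c_\beta,C_\beta$ depend only on $\beta$. In privacy budgets, $0<\varepsilon\le1$.

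### 2.3 Algorithmic framework

Both algorithms start with the same sketch. Let $b=\beta/10$, $m=\lceil120\ln(K/b)\rceil$ and $D=2m$. Given $\zeta\le1/8$, define $R$ by $(R/\Delta)^p=2/(b\zeta^2)$. Draw independent $p$-stable vectors $\omega_1,\dots,\omega_m$ with $\mathbb E\cos\langle\omega_j,x\rangle=\exp(-\|x\|_p^p/R^p)$, and set
$$u(x)=m^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le m}.$$
This is a unit vector in $\mathbb R^D$.

**Algorithm 1: re-clustering without a coordinator.**

1. Draw the sketch with $\zeta^2=c_\beta\min\{1,\ln(2K'/K)/D\}$.
2. Draw $M=\lceil8^D/b\rceil$ independent uniform points $z_1,\dots,z_M$ from the ball of radius 2 in $\mathbb R^D$.
3. In every round, a client at $x$ takes as its label the least $j$ with $\|z_j-u(x)\|_2\le1/4$, or 0 if there is none.

**Algorithm 2: re-clustering for large clusters.**

1. Draw the sketch with $\zeta=1/8$. Fix a $1/8$-net of the unit sphere with at most $17^D$ points.
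2. In every round, select $K$ net points by the exponential mechanism with privacy parameter $\varepsilon_0=\varepsilon/\sqrt{8T\ln(1/\delta)}$. The score of a $K$-tuple is the number of clients whose sketch is within $1/4$ of one of its points.
3. Publish the tuple. Each client takes the index of the first point within $1/4$ of its sketch, or 0 if there is none.

### 2.4 Guarantees

Appendix A proves the following two results. Neither depends on the dimension $d$.

**Theorem 1.** *Let $X=\ell_p^d$ and $\beta\in(0,1)$. For all $N$ and $T$, Algorithm 1 is $(0,0)$-private and $(K',\alpha,\gamma+\beta)$-accurate with*
$$\alpha^p\le C_\beta\Big(1+\frac{\log K}{\log(2K'/K)}\Big).$$

**Theorem 2.** *Let $X=\ell_p^d$, $\beta\in(0,1)$ and $0<\delta\le1/2$. Algorithm 2 is $(\varepsilon,\delta)$-private. It is $(K,C_\beta,2\gamma+\beta)$-accurate whenever*
$$N/K\ge C_\beta\log K\,\sqrt{T\log(1/\delta)}/\varepsilon .$$

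## 3 Limits of private re-clustering

Our lower bounds depend on the privacy parameters only through
$$\kappa=\varepsilon/\sqrt T+\sqrt\delta .$$
Intuitively, $\kappa$ is how much one client can influence the others in a typical round.

### 3.1 Every scheme is matched by hashing

For a function $h$ on $X$ and a probability measure $\mu$, let $\operatorname{err}(h,\mu)$ be the error of the labels $h(x)$ on a population distributed as $\mu$. That is, it is the least mass that must be removed.

**Theorem 3.** *Let $X$ be a finite metric space with $|X|\le\gamma N$, and fix $o\in X$. Suppose that an $(\varepsilon,\delta)$-private scheme is $(K',\alpha,\beta)$-accurate. Then there is a hashing rule $h$ with*
$$\mathbb E\operatorname{err}(h,\mu)\le\beta+C\Big(\frac{|X|}N+\sqrt{\kappa N}\Big)$$
*for every $\mu$ such that $\operatorname{supp}\mu\cup\{o\}$ is covered by $K$ sets of diameter at most $\Delta$. In particular, this holds for every population that lies in $K-1$ such sets.*

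The hashing rule has the same $K'$ and $\alpha$ as the scheme. The proof (Appendix C) places one outlying client, called a *probe*, at every point of $X$. The labels of the probes define a partition of $X$. If identities are shuffled, the scheme cannot tell a probe from an ordinary client at the same point, so this partition is accurate. Privacy then forces it to stay accurate after the ordinary clients have been moved away, at which point it no longer depends on them.

### 3.2 The threshold and the exact trade-off

Theorem 3 needs the whole population to be smaller than $1/\kappa$. The next result needs this only of a single cluster.

**Theorem 4.** *Let $X=\ell_p^d$ with $d\ge C\log^2K$. Suppose that $N\ge CK'$ and $\kappa N/K\le c$. Every $(\varepsilon,\delta)$-private, $(K',\alpha,1/100)$-accurate scheme has*
$$\alpha^p\ge c\,\frac{\log Q}{\log(2K'/K)},\qquad
Q=\begin{cases}\min\{K,\ K/(\kappa N)\}&\text{if }\gamma=0,\\ \min\{K,\ 1/\kappa\}&\text{if }\gamma=1/400.\end{cases}$$
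*For $p=1$ this also holds on the simplex of histograms over at least $C\log^2K$ labels, provided $\Delta\le c/\log^2K$.*

The proof is in Appendix D. Together with Theorems 1 and 2, it gives the table in the introduction.

**Corollary 5.** *Let $X=\ell_p^d$ with $d\ge C\log^2K$. Let $\gamma=1/400$, $T\ge K$, $0<\delta\le N^{-2}$ and $N\ge CK'$. Let $\alpha^*$ be the best factor of an $(\varepsilon,\delta)$-private scheme with $K'$ clusters and error $1/100$.*

1. *If $N/K\ge C\log K\sqrt{T\log(1/\delta)}/\varepsilon$, then $\alpha^*=\Theta(1)$.*
2. *If $N/K\le c\sqrt T/\varepsilon$, then $\alpha^*=\Theta\big((1+\log K/\log(2K'/K))^{1/p}\big)$.*

*Proof.* The upper bounds are Theorems 1 and 2 with $\beta=1/200$. For bounded $K$, the lower bound in part 2 follows from $\alpha\ge1$. For large $K$, we have $\kappa N/K\le c+1/K$ and $1/\kappa\ge\sqrt K/2$, so Theorem 4 applies. ∎

### 3.3 Which representations can be re-clustered forever

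Let $X$ be a finite-dimensional normed space. Take $K=K'=3$, $\gamma=1/400$ and $\beta=1/100$. Let $\alpha^*(X)$ be the infimum of the factors $\alpha$ achieved by some sequence of private, accurate schemes with $N\to\infty$ and $\kappa N\to0$.

**Corollary 6.** *Up to universal constants, $\alpha^*(X)$ equals the least distortion of a linear embedding of $X$ into $\ell_{3/4}$. In particular, $\alpha^*(\ell_\infty^d)=\Theta(\sqrt d)$.*

The space $\ell_\infty^d$ arises when a client is represented by its losses on $d$ models and two clients are compared by their largest difference in loss. In this long-run sense, such loss vectors admit no dimension-free guarantee, while histograms and embeddings do. The proof is in Appendix E.

### 3.4 Slow drift

The analysis in [21] also bounds the drift of each client per round. This only changes the time scale, as Appendix E shows.

**Corollary 7.** *Let $1\le p\le2$ and $0<v\le\Delta$. Suppose that accuracy is required only on inputs where each client moves at most $v$ per round. Then the guarantee of Theorem 2 is achievable with $T$ replaced by $\lceil2Tv/\Delta\rceil$. Theorem 4 holds with $T$ replaced by $\lfloor cTv/(\Delta\log^2K)\rfloor$, provided this is at least 1.*

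## 4 Related works

**Private clustering over time.** Private clustering under continual observation has been studied for streams of insertions and deletions [7, 9, 10]. These works publish centers and protect individual stream items. Here one client may change its point in every round, and all of its points are protected together. Joseph et al. [18] and Kaplan et al. [19] reduce the cost of repeated analyses when the population changes rarely, or when each user matters in few rounds. We assume neither.

**Joint privacy.** Kearns et al. [20] introduced joint privacy. Hsu et al. [16] introduced the billboard model, in which users act on a private public signal, as in Algorithm 2. Cummings et al. [8] relate joint privacy to the amount of coordination a problem needs. Aliakbarpour et al. [1] separate joint privacy from the billboard model in multitask learning, so a lower bound for the latter would not settle our question. We know of no earlier reduction from joint privacy to hashing.

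**Fingerprinting.** Lemma 8 adapts the fingerprinting method [5, 12], including the arcsine prior of Tardos [26]. Peter et al. [24] apply this method to private clustering with published centers. Our schemes output no numerical estimate to correlate with the input. The probes supply the object to which the method is applied.

**Hashing and sketching.** Algorithm 1 combines random Fourier features [25] with ball carving [2, 6]. Lower bounds for locality-sensitive hashing through noise stability appear in [22, 23], and Appendix D uses this idea. Corollary 6 relies on the equivalence of sketching and embedding proved by Andoni, Krauthgamer and Razenshteyn [3]. Hashing has also been proposed for forming advertising cohorts on the device and compared with centralized clustering [13]. Theorem 3 gives a setting in which this design is optimal.

## 5 Conclusion

On a fixed client-level budget, and with a few outliers present, a coordinator helps only while clusters have about $\sqrt T/\varepsilon$ clients or more. Below that size, under the conditions of Corollary 5, clients can do as well up to a constant factor by hashing their own histograms or embeddings. Hashing then works for any number of rounds.

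**Limitations.** Our algorithms protect a client from the assignments given to other clients. They do not hide its own label from a server that receives it, and the models trained within clusters need separate privacy accounting. The constants are not practical: Algorithm 1 takes time polynomial in $K$ with a large exponent, and Algorithm 2 takes time exponential in $K$. For inputs with no outliers, our lower bound matches Theorem 1 only when $N/K$ is below the threshold by a factor $K^{\Omega(1)}$. The range in between remains open.

## A Proof of the upper bounds

Fix a round. In each group of Assumption 1, choose the representation of one client as its *anchor*. Call a grouped client at $x$ *regular* if

- $\|u(x)-u(a)\|_2\le\zeta$ for its own anchor $a$, and
- $\|u(x)-u(a')\|_2\ge1$ for every anchor $a'$ with $\|x-a'\|_p>R$.

Since $\mathbb E\|u(x)-u(a)\|_2^2\le2(\Delta/R)^p=b\zeta^2$, the first condition fails with probability at most $b$. For a far anchor, $\langle u(x),u(a')\rangle$ is an average of $m$ independent variables in $[-1,1]$ with mean at most $1/e$. By Hoeffding's inequality it exceeds $1/2$ with probability at most $e^{-m/120}\le b/K$. Hence the expected fraction of clients that are not regular is at most $\gamma+2b$.

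Suppose that regular clients at $x$ and $x'$ share a nonzero label in either algorithm. Their sketches are within $1/2$ of each other, so $u(x)$ is within $5/8$ of the sketch of the anchor $a'$ of $x'$. By regularity $\|x-a'\|_p\le R$, and therefore
$$\|x-x'\|_p\le2(R+\Delta)\le4R.\tag{1}$$

**Proof of Theorem 1.** Privacy is immediate. By (1) we may take $\alpha=4R/\Delta$, which satisfies the stated bound. It remains to bound the number of labels.

Each $z_j$ lands within $1/4$ of a given sketch with probability $8^{-D}$, so a client gets label 0 with probability at most $b$. We remove these clients, and for the analysis we extend $(z_j)$ to an infinite sequence.

Condition on the sketch. Consider a regular client with sketch $u$, whose anchor has sketch $\bar u$. The point $z$ that it selects is uniform in the ball $B(u,1/4)$. Hence $\mathbb E\langle z-u,u-\bar u\rangle^2\le\zeta^2/(16D)$. By Chebyshev's inequality, with probability at least $1-b$,
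$$\|z-\bar u\|_2^2\le\|z-u\|_2^2+\frac{s}{8D},\qquad s=8D\zeta^2+4\zeta\sqrt{D/b}.\tag{2}$$

*Case $K'/K<4/b^4$.* For small $c_\beta$ we have $s\le b$. The event $\|z-u\|_2^2>(1-2s/D)/16$ has probability $1-(1-2s/D)^{D/2}\le s$. With (2), this shows that at most a $2b$ fraction of $B(u,1/4)$ lies outside $B(\bar u,1/4)$.

The client and its anchor get different labels only if the first point in the union of the two balls lies in their symmetric difference. This has probability at most $4b$. Removing such clients leaves at most $K$ labels.

*Case $K'/K\ge4/b^4$.* For small $c_\beta$ we have $s\le\frac12\ln(K'/K)$. For each anchor, list the indices $j\le M$ with $\|z_j-\bar u\|_2^2\le(1+2s/D)/16$. A list has expected size at most $M8^{-D}e^s\le2e^s/b$.

With probability at least $1-b$, the lists have total size at most $2Ke^s/b^2\le K'$. Every remaining client that satisfies (2) has its label in a list, and we remove the others.

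In both cases the expected error is at most $\gamma+7b\le\gamma+\beta$. ∎

**Proof of Theorem 2.** The score has sensitivity 1. By advanced composition [11, Theorem 3.20], the sequence of published tuples is $(\varepsilon,\delta)$-differentially private with respect to a whole trajectory. The labels of the other clients are functions of these tuples, the sketch and their own data. So the scheme is private.

The net points nearest to the anchors' sketches cover all regular clients. The expected score of the exponential mechanism falls short of the optimum by at most $2(KD\ln17+1)/\varepsilon_0$ [11, Section 3.4]. This is at most $bN$ by assumption. Thus the expected fraction of clients with label 0 is at most $\gamma+3b$.

Remove these clients and all clients that are not regular. The expected error is at most $2\gamma+5b$, at most $K$ labels remain, and (1) bounds the diameters. ∎

## B Two lemmas on private schemes

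We describe a round by $N$ *slots*, which are assigned to clients by a uniformly random permutation. The slots are divided into fixed groups. A random *layout* consists of:

- two points $y_i^0,y_i^1\in X$ for every slot $i$;
- an angle $\phi_g\in[0,\pi/2]$ for every group $g$.

The angles are independent of each other and of the points. Each angle is uniform with probability $w$. Otherwise it is drawn from some distribution on $\{0,\pi/2\}$, which may depend on the group.

Given the layout, each slot $i\in g$ draws an independent bit $\xi_i$ with mean $\sin^2\phi_g$ and holds the point $y_i^{\xi_i}$. We call a group *off* if its angle is 0 and *on* if its angle is $\pi/2$.

Fix an $(\varepsilon,\delta)$-private scheme and a distribution of layouts. Define a one-round map $\mathcal M$ as follows. Given a point for each slot, it puts these points, randomly permuted, into a uniformly random round. It fills the other rounds independently from the layout distribution, with fresh permutations. It then runs the scheme and returns each slot's label in the chosen round.

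The map $\mathcal M$ has two properties.

- *Symmetry.* Permuting the slots of the input permutes the law of the labels in the same way.
- *Accuracy.* Suppose the scheme is $(K',\alpha,\beta)$-accurate and every layout yields only rounds satisfying Assumption 1. Then $\mathcal M$ has expected error at most $\beta$ on an input drawn from the layout distribution.

A *test for $g$* is a $[0,1]$-valued function of the layout without $\phi_g$ and of the labels of the slots outside $g$. We write $\mathbb E_{g\text{ on}}$ and $\mathbb E_{g\text{ off}}$ for expectations in which $\phi_g$ is set to the given endpoint in the input of $\mathcal M$.

**Lemma 8.** *Let $\mathcal G$ be a family of groups with $m$ slots in total, and let $F_g$ be a test for each $g\in\mathcal G$. Then*
$$\Big|\sum_{g\in\mathcal G}\big(\mathbb E_{g\text{ on}}F_g-\mathbb E_{g\text{ off}}F_g\big)\Big|\le\frac{13\,\kappa\sqrt{mN}}{w}.$$

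*Proof.* For a slot $i\in g\in\mathcal G$ with $0<\phi_g<\pi/2$, put $\theta=\sin^2\phi_g$ and
$$Z_i=\frac{\xi_i-\theta}{\sqrt{\theta(1-\theta)}}.$$
For all other slots put $Z_i=0$. The angle $\phi_g$ affects $F_g$ only through the bits of $g$. Differentiating their product law gives
$$\frac{d}{d\phi}\,\mathbb E[F_g\mid\phi_g=\phi]=2\,\mathbb E\Big[F_g\sum_{i\in g}Z_i\ \Big|\ \phi_g=\phi\Big].$$
Integrating over $(0,\pi/2)$, where $\phi_g$ has density $2w/\pi$, gives
$$\mathbb E_{g\text{ on}}F_g-\mathbb E_{g\text{ off}}F_g=\frac\pi w\,\mathbb E\Big[F_g\sum_{i\in g}Z_i\Big].\tag{3}$$

Now run the scheme on $T$ independent rounds from the layout distribution, and fix a client. Let $Z^t$ be the variable of its slot in round $t$. Let $F^t$ be the test of that slot's group, or 0 if the group is not in $\mathcal G$. Put $W=\sum_tZ^tF^t$.

Define $W'$ with the same $Z^t$, but compute the tests from a run in which this client's bits are replaced by independent copies. The tests use only the labels of other clients. So, conditionally on the layouts, the permutations and all bits, privacy applies to $W$ and $W'$. Their unconditional laws are therefore $(\varepsilon,\delta)$-indistinguishable.

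Given the layouts and permutations, the $Z^t$ are centered, mutually independent, and independent of the tests in $W'$. The client's slot is uniform, so $\mathbb E(Z^t)^2\le m/N$. Hence
$$\mathbb EW'=0,\qquad\|W'\|_2\le\sqrt{Tm/N},\qquad\|W\|_2\le T\sqrt{m/N}.$$

For $a>0$, privacy and Chebyshev's inequality give
$$\Pr[W>a]\le e^\varepsilon\Pr[W'>a]+\min\{\delta,\|W\|_2^2/a^2\}.$$
Integrating yields $\mathbb EW_+\le e^\varepsilon\,\mathbb EW'_++2\sqrt\delta\,\|W\|_2$. In the same way, $\mathbb EW_-\ge e^{-\varepsilon}\,\mathbb EW'_--2\sqrt\delta\,\|W'\|_2$.

We have $\mathbb EW'_+=\mathbb EW'_-\le\|W'\|_2/2$, and the same argument applies to $-W$. Therefore
$$|\mathbb EW|\le2\varepsilon\sqrt{Tm/N}+4\sqrt\delta\,T\sqrt{m/N}\le4\kappa T\sqrt{m/N}.$$
The sum of $\mathbb EW$ over the $N$ clients equals $T\sum_{g\in\mathcal G}\mathbb E[F_g\sum_{i\in g}Z_i]$. Combining this with (3) and $4\pi<13$ completes the proof. ∎

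The second lemma transfers accuracy from ordinary clients to probes.

**Lemma 9.** *Fix an input of $\mathcal M$ and a set $G$ of slots. For each point held by a slot of $G$, fix a probe: a slot outside $G$ that holds the same point. Let $\ell$ be the labels of $G$, and let $\ell'$ give each slot of $G$ the label of its probe.*

*The laws of $\ell$ and $\ell'$ have a coupling with the following property. For every $U\subseteq G$ determined by $\ell$, there is $U'\subseteq G$ with $\mathbb E[|U'|\mid\ell]=|U|$ such that every (point, label) pair of $U'$ under $\ell'$ is a (point, label) pair of $U$ under $\ell$.*

*Proof.* For each point, choose a representative uniformly among the slots of $G$ that hold it. Swapping every representative with its probe leaves the input unchanged. By symmetry, the representatives' labels have the same joint law as the probes' labels. So we may realize $\ell'$ by giving each slot the label of its representative.

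Let $U'$ consist of the slots whose representative lies in $U$. If a point is held by $a$ slots of $G$, of which $a'$ lie in $U$, it contributes $a\cdot a'/a=a'$ to $|U'|$ in expectation. ∎

## C Proof of Theorem 3

Let $q=|X|$ and $w=\sqrt{\kappa N}$. We may assume that $q/N$ and $w$ are at most $1/2$, since otherwise the bound is trivial. Call a tuple $y\in X^{N-q}$ *admissible* if its entries, together with $o$, are covered by $K$ sets of diameter at most $\Delta$.

Fix any distribution on admissible tuples, and define a layout as follows.

- There is one probe slot at each point of $X$. Both of its points equal that point.
- The other $N-q$ slots form a group $g$ with $y_i^0=o$ and with $(y_i^1)_i=y$ drawn from the given distribution. This group is on with probability $1-w$.

Every resulting round satisfies Assumption 1, with the probes as outliers.

Let $h$ be the partition of $X$ defined by the labels of the probes. Then $F=\operatorname{err}(h,y)$ is a test for $g$. When $g$ is on, the expected error of $\mathcal M$ is at most $\beta/(1-w)$. Restricting to $g$ and applying Lemma 9 gives
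$$\mathbb E_{g\text{ on}}F\le\frac{\beta}{(1-w)(1-q/N)}.$$
By Lemma 8, $\mathbb E_{g\text{ off}}F$ is larger by at most $13\kappa N/w=13w$.

When $g$ is off, the input of $\mathcal M$ does not depend on $y$, so $h$ is independent of $y$. Hence some fixed partition has expected error at most $\beta+C(w+q/N)$ on the given distribution.

There are finitely many partitions and finitely many tuples. By the minimax theorem, one random partition achieves this bound on every admissible tuple.

Finally, each $\mu$ in the statement is within total variation distance $q/(N-q)$ of the empirical measure of a tuple supported on $\operatorname{supp}\mu$. The error changes by at most this distance. ∎

## D Proof of Theorem 4

We use only that the error is at most $0.011$. We need one published fact, the small-set expansion theorem [4, Section 9.5]. Let $y$ be uniform in $\{0,1\}^k$, and obtain $y'$ by resampling each coordinate independently with probability $\eta$. Then every set $H$ of measure $\nu$ satisfies
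$$\Pr[y,y'\in H]\le\nu^{2/(2-\eta)}\le\nu^{1+\eta/2}.\tag{4}$$

**Parameters.** Let
$$n=\lfloor N/K\rfloor,\qquad L=400K'/K,\qquad r=50\ln(64L).$$
The assumption $N\ge CK'$ gives $n\ge4L$. For an integer $k$, put
$$q=2^k,\qquad J=\lfloor e^{k/20}\rfloor,\qquad S=\lfloor K/(2J)\rfloor .$$
We choose $k$ and a number $A$ in one of two ways.

- *Case I ($\gamma=0$).* Let $q$ be the largest power of two not exceeding $c_0\min\{K,1/(\kappa n)\}$, for a small constant $c_0$. Let $A=\lfloor K/(4q)\rfloor$.
- *Case II ($\gamma=1/400$).* Let $q$ be the largest power of two not exceeding $\sqrt{\min\{K,n\}}$. Let $A=\lfloor S/2\rfloor$.

We prove in both cases that
$$\alpha^p\ge k/(24r)\tag{5}$$
whenever $k$ exceeds a universal constant. For smaller $k$, the bound $\alpha^p\ge ck/r$ follows from $\alpha\ge1$.

Case I then gives the first bound of the theorem. A scheme that is accurate for $\gamma=1/400$ is subject to both cases. Since $\max\{n,1/(\kappa n)\}\ge\kappa^{-1/2}$, the second bound follows.

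For large $k$ we have $K/4\le SJ\le K/2$ and $1\le A\le S/2$. We will also use that
$$\kappa\sqrt{qN/A}\quad\text{and}\quad\kappa\sqrt{nN/(AJ)}\quad\text{are below any prescribed constant.}\tag{6}$$
In Case I, $N/A\le16nq$, so both quantities are at most $4\kappa nq\le4c_0$. In Case II, $N/A\le32Jn$ and $qJ\le n$, so both are at most $6\kappa n\le6c$. Thus (6) holds once $c_0$ and $c$ are small.

**The space.** Take $S$ copies of $\{0,1\}^k$. Tag each copy with the binary expansion of its index, with every bit repeated $k$ times. This places the copies in a cube of dimension $d_0=O(\log^2K)$, at Hamming distance at least $k$ from one another. Let $o$ be the origin of one copy.

On a cube, $\|x-y\|_p^p$ is the Hamming distance. Scale the cube so that $\Delta$ corresponds to Hamming distance $2r$. Then $\alpha\Delta$ corresponds to Hamming distance $2r\alpha^p$. From now on, all distances are Hamming distances.

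For histograms, replace each bit $x_j$ by the two masses $ax_j$ and $a(1-x_j)$, where $a=\Delta/(4r)$. Put the remaining mass on one further label. This is possible because $ad_0\le1$.

Suppose that (5) fails, so that $2r\le2r\alpha^p<k/12$. Put $\eta=r/k$.

**The layout.** Set $w=0.01$. There are $S$ *sites*, assigned to the copies by a uniformly random permutation.

Each site has $J$ *member groups* of $n$ slots. Independently for each member group, draw a uniform center in the site's copy. Also draw a set $I\subseteq[k]$ that contains each coordinate independently with probability $\eta$, conditioned on $|I|\le2r$. The points $y_i^1$ of the group agree with the center outside $I$ and are independent and uniform on $I$. All $y_i^0$ equal $o$. A member group is on with probability $0.99$.

Each of the first $A$ sites also has a *probe group* of $q$ slots. Their points $y_i^1$ list the site's copy, and their points $y_i^0$ equal $o$. A probe group is off with probability $0.98$ and on with probability $0.01$.

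All remaining slots always hold $o$.

Every resulting round satisfies Assumption 1. The member groups and $o$ account for at most $K/2+1$ clusters. In Case I, the probes add at most $Aq\le K/4$ singleton clusters. In Case II, they are at most $Kq\le Kn/q\le N/400$ outliers.

**Step 1: a site is served well when its probes are off.** Let $G_s$ consist of the slots of those member groups of site $s$ that are on. For a labeling $\ell$ of $G_s$, define
$$\operatorname{cost}_s(\ell)=\min_U\Big(1-\frac{|U|}{Jn}+\frac{|\ell(U)|}{LJ}\Big)\in[0,1].$$
The minimum is over sets $U\subseteq G_s$ in which slots with equal labels are within distance $2r\alpha^p$.

Fix $s\le A$ and condition on its probe group being off. The expected error of $\mathcal M$ is then at most $0.011/0.98$. The slots that survive the removal give a feasible $U$ at every site. These sets use at most $K'$ labels in total, and no label is used at two sites.

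Average over the sites without a probe group, of which there are at least $S/2$. Using $SJ\ge K/4$ and $N\le2Kn$, their expected cost is at most
$$0.01+\frac2{SJ}\Big(\frac Nn\cdot\frac{0.011}{0.98}+\frac{K'}L\Big)\le0.21 .$$
Under our conditioning, site $s$ is exchangeable with each of these sites, by the random placement of sites and the symmetry of $\mathcal M$. So its expected cost is also at most $0.21$.

**Step 2: switching the probes on.** The cost of site $s$ is a test for its probe group. Apply Lemma 8 to all $A$ probe groups, with $m=Aq$, and use (6). On average over $s\le A$, the expected cost of site $s$ given that its probes are on is at most $0.22$.

When these probes are on, their labels define a partition $h_s$ of the site's copy. By Lemma 9, the bound $0.22$ also holds when $G_s$ is labeled according to $h_s$.

**Step 3: the probes' partition fits most member groups.** Call a cell of $h_s$ *small* if its measure in the copy is at most $\lambda=100/J$. Say that a member group *passes* if at least half of its points $y_i^1$ lie in a union of at most $L$ small cells.

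By Hoeffding's inequality, the centers at a site are pairwise at distance at least $k/4$, except with probability $J^2e^{-k/8}\le0.01$. In that event, points of different groups are at distance at least $k/4-4r>2r\alpha^p$.

Assume this event, and let $U$ attain the cost of the labeling $h_s$. No cell meets $U$ in two groups. Writing $U_g=U\cap g$, we get
$$J\cdot\operatorname{cost}_s(h_s)=\sum_g\Big(1-\frac{|U_g|}n+\frac{|h_s(U_g)|}L\Big).$$
A group contributes at least $1/2$ to this sum if it is not on, if $|U_g|<n/2$, or if $U_g$ meets more than $L$ cells. There are fewer than $J/100$ cells that are not small, so fewer than $J/100$ sets $U_g$ meet such a cell. Every other group is on and passes.

Hence, on average over the $AJ$ member groups of the first $A$ sites,
$$\Pr[g\text{ passes}\mid g\text{ on, its site's probes on}]\ge1-2(0.22)-0.01-0.01>\tfrac12.\tag{7}$$

**Step 4: the partition does not fit a group that is off.** If $g$ is off, the input of $\mathcal M$ does not depend on the positions of the points $y_i^1$ of $g$ within the copy. So $h_s$ is independent of them.

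Without the conditioning on $|I|\le2r$, any two of these points are distributed as in (4). The conditioning event has probability at least $1/2$ by Markov's inequality. Summing (4) over the small cells, two of the points share a small cell with probability at most $2\lambda^{\eta/2}$. For large $k$ we have $\lambda\le e^{-k/25}$, so this probability is at most $2e^{-r/50}=1/(32L)$.

Suppose that $g$ passes. By the Cauchy–Schwarz inequality and $n\ge4L$, at least
$$\frac n2\Big(\frac n{2L}-1\Big)\ge\frac{n^2}{8L}$$
ordered pairs of distinct slots have their points $y_i^1$ in a common small cell. Markov's inequality gives
$$\Pr[g\text{ passes}\mid g\text{ off, its site's probes on}]\le\tfrac14.\tag{8}$$

**Step 5: contradiction.** For a member group $g$ of a site $s\le A$, let $F_g$ indicate that the probes of $s$ are on and $g$ passes. This is a test for $g$. By (7), (8) and Lemma 8 with $m=AJn$,
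$$AJ\cdot0.01\cdot\tfrac14\le1300\,\kappa\sqrt{AJnN}.$$
This contradicts (6) and proves (5). ∎

## E Proofs of Corollaries 6 and 7

We use the following theorem of Andoni, Krauthgamer and Razenshteyn [3]. Let $X$ be a finite-dimensional normed space. Suppose that public-coin sketches of $s$ bits distinguish distance at most $\Delta'$ from distance more than $B\Delta'$, with success probability at least $2/3$. Then, for $0<\tau<1/3$, the space $X$ embeds linearly into $\ell_{1-\tau}$ with distortion $O(sB/\tau)$.

**Proof of Corollary 6.** For the upper bound, embed $X$ into $\ell_{3/4}$ and keep finitely many coordinates, which loses at most a constant factor. Then apply Theorem 1 with $p=3/4$ and $K=K'=3$.

For the lower bound, suppose that $\alpha$ is achieved. Let $Y$ be a countable $\Delta/4$-net of $X$, and let $Y_0\subseteq Y$ be finite. Add two points $o,o'$ at distance more than $\alpha\Delta$ from $Y_0$ and from each other. Far enough along the sequence of schemes, Theorem 3 gives a hashing rule $h$ on this finite set with expected error at most $0.02$. Take distinct $x,y\in Y_0$.

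- If $\|x-y\|\le\Delta$, use the uniform measure on $\{x,y,o,o'\}$. When $h(x)\ne h(y)$, one of the four points must be removed. So $\Pr[h(x)\ne h(y)]\le0.08$.
- If $\|x-y\|>\alpha\Delta$, use the uniform measure on $\{x,y\}$. When $h(x)=h(y)$, one of the two points must be removed. So $\Pr[h(x)=h(y)]\le0.04$.

Give each cell three independent random bits. Near pairs then receive equal strings with probability at least $0.92$, and far pairs with probability at most $0.165$. These are closed conditions on two coordinates at a time. By compactness, there is such a random map on all of $Y$.

Rounding each point of $X$ to $Y$ gives a 3-bit sketch with $\Delta'=\Delta/2$ and $B=2\alpha+1$. The cited theorem with $\tau=1/4$ gives an embedding of distortion $O(\alpha)$.

For $\ell_\infty^d$, the upper bound $O(\sqrt d)$ follows from Theorem 1 with $p=2$. For the lower bound, let $v_1,\dots,v_d$ be the images of the basis vectors under a non-contracting linear embedding into $\ell_{3/4}$. Khintchine's inequality and the reverse Minkowski inequality give signs with
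$$\Big\|\sum_j\pm v_j\Big\|_{3/4}\ge c\Big(\sum_j\|v_j\|_{3/4}^2\Big)^{1/2}\ge c\sqrt d .$$
The corresponding sign vector has $\ell_\infty$ norm 1, so the distortion is at least $c\sqrt d$. ∎

**Proof of Corollary 7.** For the upper bound, run Algorithm 2 once every $\lfloor\Delta/v\rfloor$ rounds and keep the labels in between. Cluster diameters grow by at most $2\Delta$.

For the lower bound, let $T'=\lfloor cTv/(\Delta\log^2K)\rfloor$. We turn the given scheme into a $T'$-round scheme for unrestricted drift on the space of Appendix D. Between consecutive inputs, all clients move in step along straight segments:

1. Each client moves to the origin of its current copy.
2. It changes its copy index to the new one, one bit of the index at a time.
3. It moves from the origin of the new copy to its new point.

During the first stage, pairwise distances are at most those of the old input. During the last stage, they are at most those of the new input. During the second stage, the clients occupy at most $4S\le K$ points at any time. So Assumption 1 holds throughout.

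At speed $v$, the route takes $O(\Delta\log^2K/v)$ rounds. For small $c$, we can therefore hold each of the $T'$ inputs fixed for the same number of rounds, with these rounds making up at least $0.98T$ in total. For each input, output the labels of a uniformly random round in which it is held.

A client's route depends only on its own points, so the new scheme is $(\varepsilon,\delta)$-private. Its error is at most $0.01/0.98<0.011$, and Appendix D applies. ∎

## References

[1] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: modeling and separations. AISTATS 2025.

[2] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS 2006.

[3] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. SIAM J. Comput., 2018.

[4] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

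[5] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.

[7] E. Cohen et al. Online differentially private consistent clustering. arXiv:2608.27896.

[8] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, Z. S. Wu. Coordination complexity: small information coordinating large populations. ITCS 2016.

[9] *Differentially private fully-dynamic $(k,z)$-clustering with near-optimal additive error.* arXiv:2612.43976.

[10] M. Dupré la Tour, M. Henzinger, D. Saulpic. Differential privacy for clustering under continual observation. Preprint, 2023.

[11] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014. The exponential mechanism is due to [15].

[12] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

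[13] A. Epasto, A. Muñoz Medina et al. Clustering for private interest-based advertising. KDD 2021.

[14] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS 2020.

[15] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[16] J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.

[17] E. Jothimurugesan, K. Hsieh, J. Wang, G. Joshi, P. Gibbons. Federated learning under distributed concept drift. AISTATS 2023.

[18] M. Joseph, A. Roth, J. Ullman, B. Waggoner. Local differential privacy for evolving data. NeurIPS 2018.

[19] H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT 2021.

[20] M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.

[21] M. Li, D. Avdiukhin, R. Shahout, N. Ivkin, V. Braverman, M. Yu. Fielding: clustered federated learning with data drift. arXiv:2411.01580.

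[22] R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SoCG 2006.

[23] R. O'Donnell, Y. Wu, Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). ACM Trans. Comput. Theory, 2014.

[24] N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.

[25] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[26] G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
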